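# Long regularization paths in zero-sum repeated games with random pay-offs

Claude

*Autonomous unpublished manuscript*

The Bush–Mosteller scheme of Poznyak and Najim learns a zero-sum game by following the saddle point of a regularized pay-off while the regularization vanishes. Their estimate of the motion of this point has constants that depend on the unknown game. We examine how far it can be made uniform over games with $N$ actions per player, for large $N$ and in the $\ell_1$ distance. For their quadratic regularizer, the worst-case number of moves of size $\varepsilon$ has exact order $N/\varepsilon^2$ whenever $e^{-c\sqrt N}\le\varepsilon\le1/16$. The path can therefore have length $e^{c\sqrt N}$, and this length also occurs for the entropy. For the logarithmic barrier the worst-case length is $e^{\Theta(N)}$. The examples use pay-offs of widely different magnitudes. They apply to every procedure that follows its path uniformly over games, including a projected form of the Poznyak–Najim scheme. In contrast, the least worst-case expected length among all convergent procedures is $\sqrt N$ up to logarithmic factors.

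## 1. Introduction

Regularization is a standard way to make the strategies of two learning players converge. Nazin and Poznyak (1977) added a vanishing quadratic term to the pay-off of a zero-sum game. Poznyak and Najim (2001) combined this term with a normalized Bush–Mosteller scheme and stated an adaptation rate for the resulting strategies. Cai et al. (2023) used the entropy, whose regularized saddle points are the logit equilibria of McKelvey and Palfrey (1995). With the logarithmic barrier, Fiegel et al. (2026) obtained a duality gap of order $n^{-1/4}$, and Hait et al. (2026) obtained $n^{-1/2}$ when actions are observed, both up to logarithms.

The recent guarantees are uniform over games, but they concern the duality gap. Those of Poznyak and Najim concern the strategies themselves, but they are not uniform. They rest on lemma 1 of that paper, which bounds the displacement of the regularized saddle point linearly in the increments of the parameters, with game-dependent constants.

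A uniform rate for the strategies is impossible, since multiplying a game by a small number delays learning arbitrarily. A uniform statement can still say how often the strategies change appreciably and how far they travel. We study these two quantities.

The closest results come from optimization. Torralba (1996) found a convex function whose Tikhonov path has infinite length, and Bolte and Pauwels (2022) gave a smooth example. These functions are not described by finitely many linear inequalities. For finite problems, a path can have exponentially many pieces (Mairal and Yu 2012) or exponential total curvature (Allamigeon et al. 2018). Neither property makes it long, because the turns may occur on negligible scales. The central paths of Deza et al. (2008) are exponentially long in the dimension, but use exponentially many constraints. We know of no earlier lower bound on length, relative to the diameter, that is superpolynomial in the number of variables and constraints.

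Our results are subject to the following assumptions.

**Assumption 1:** Each player has $N$ actions. The pay-offs lie in $[-1,1]$ and have constant, unknown conditional means.

**Assumption 2:** Regularization is applied to both players with the same function and the same weight.

**Assumption 3:** The worst case is taken over all real mean pay-offs, without any limit on their precision.

For large $N$, we prove the following.

(i) The worst-case number of moves of size $\varepsilon\in[e^{-c\sqrt N},1/16]$ has exact order $N/\varepsilon^2$ for the quadratic path and $(\log N)/\varepsilon^2$ for the entropic path. Every bounded separable regularizer (definition 2) has paths of length $e^{c\sqrt N}$.

(ii) The path of the logarithmic barrier can make $2^{\lfloor N/20\rfloor}-1$ moves of size $1/2$. Its length never exceeds $e^{CN}$.

(iii) These lower bounds pass to all procedures that track the path (definition 4). We verify tracking for the projected form of the Poznyak–Najim scheme.

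(iv) Every convergent procedure has expected length at least $\sqrt N/2$ in some game. One procedure achieves this order, up to logarithms, in every game.

Definitions are collected in §2. The paths are bounded and the examples are constructed in §3. Two learning procedures are described in §4 and analysed in §5.

## 2. Problem setting

Let $S$ be the probability simplex in $\mathbb R^N$. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

**Definition 1:** At stage $n$ of a *game* with matrix $V=[v_{ij}]$, the players independently draw actions from mixed strategies $p_n,q_n\in S$ determined by the past $\mathcal F_{n-1}$. The second player pays the first an amount $\xi_n\in[-1,1]$. Its mean, given the past and the actions $(i,j)$, is $v_{ij}$. If $v^*$ is the value of $V$, the *shortfalls* of the players are
$$\Delta_1(p)=v^*-\min_j(V^Tp)_j,\qquad \Delta_2(q)=\max_i(Vq)_i-v^*.$$

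**Definition 2:** A *regularizer* is a function $R(p)=\sum_i r(p(i))$. It is *bounded* if $r$ is continuous on $[0,1]$ and has a continuous positive second derivative on $(0,1)$. Examples are the quadratic regularizer $r(t)=t^2/2$ and the entropy $r(t)=t\log t$. We also consider the barrier $r(t)=-\log t$. For $\delta>0$, let $x(\delta)=(p(\delta),q(\delta))$ be the unique saddle point on $S\times S$ of
$$p^TVq-\delta R(p)+\delta R(q).$$
The continuous curve $\delta\mapsto p(\delta)$ is the *regularization path*.

Multiplying $V$ or $R$ by a positive number only changes the parametrization of the path. We may therefore construct matrices with large entries and rescale them afterwards.

**Definition 3:** For a curve or sequence in $S$, the number of *revisions* $\operatorname{Rev}_\varepsilon$ is the largest number of non-overlapping parameter intervals whose two end values are at least $\varepsilon$ apart in $\ell_1$. The *length* $\operatorname{Len}$ is the total variation in $\ell_1$.

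**Definition 4:** A learning procedure is *consistent* if $E\{\Delta_1(p_n)+\Delta_2(q_n)\}\to0$ in every game. It *tracks* $R$ if, for some deterministic sequence $\delta_n\downarrow0$ with $\delta_{n+1}/\delta_n\to1$,
$$\lim_{\kappa\to0}\ \limsup_{n\to\infty}\ \sup_{\max|v_{ij}|\le\kappa}E\|p_n-p(\delta_n)\|_1=0.\tag{1}$$

Condition (1) holds, in particular, if the tracking error vanishes uniformly over all games.

## 3. Regularization of the game

### 3.1. Uniform upper bounds

Both upper bounds use standard arguments. The first is the monotonicity argument for Tikhonov paths; see Kohlenbach (2011) for a quantitative version in Hilbert space. Put $\chi_N=N$ for the quadratic regularizer and $\chi_N=\log N$ for the entropy.

**Theorem 1:** *(i) For these two regularizers, every game has a monotone function $\varphi$ with values in $[0,1]$ such that*
$$\|p(\delta)-p(\delta')\|_1^2\le4\chi_N|\varphi(\delta)-\varphi(\delta')|.\tag{2}$$
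*Hence $\operatorname{Rev}_\varepsilon\le4\chi_N/\varepsilon^2$. In the quadratic case, also*
$$\|x(\delta)-x(\delta')\|_2\le\sqrt2\,(\delta-\delta')/\delta\qquad(\delta>\delta').\tag{3}$$

*(ii) For the quadratic regularizer and the barrier, $\operatorname{Len}\le e^{CN}$.*

**Proof:** (i) Put $\Psi(p,q)=R(p)+R(q)$ and $G(p,q)=(Vq,-V^Tp)$. Let $x=x(\delta)$ and $x'=x(\delta')$, where $\delta>\delta'$. The optimality condition is
$$\langle G(x)-\delta\nabla\Psi(x),\,y-x\rangle\le0\qquad(y\in S\times S).\tag{4}$$
Add the conditions for $x$ and $x'$. Since $G$ is skew-symmetric and $\Psi$ is convex,
$$\delta\langle\nabla\Psi(x),x'-x\rangle\ge\delta'\langle\nabla\Psi(x'),x'-x\rangle\ge\delta'\langle\nabla\Psi(x),x'-x\rangle.\tag{5}$$
Thus $\langle\nabla\Psi(x),x'-x\rangle\ge0$. It follows that $\Psi(x')-\Psi(x)$ is at least $\|p'-p\|_1^2/(2N)$ in the quadratic case. For the entropy it is at least $\|p'-p\|_1^2/2$, by Pinsker's inequality. The oscillation of $\Psi$ is at most $1$ and $2\log N$ respectively, so an affine rescaling of $\Psi(x(\delta))$ serves as $\varphi$.

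In the quadratic case, the first inequality of (5) gives $\delta\|x'-x\|_2^2\le(\delta-\delta')\langle x',x'-x\rangle$, which implies (3).

(ii) Fix $i$ and $t$. Write the optimality conditions together with $p(i)=t$, expressing the sign constraints by squares of new variables. We obtain equations of degree at most three in $O(N)$ variables. A real algebraic set of degree at most three in $m$ variables has at most $3\cdot5^{m-1}$ components (Milnor 1964).

Each level set of the $i$th coordinate of the path therefore has at most $e^{CN}$ components. For all but countably many $t$, these are points. The variation of a continuous function is the integral over $t$ of its number of preimages of $t$. Summing over $i$ proves the claim. □

### 3.2. Linear programmes as games

Let $w,c_1,\dots,c_{N-1}$ be linear forms; on $S$, every affine function is such a form. Put
$$\Pi=\{p\in S:c_j(p)\ge0\text{ for all }j\}.$$
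Let $V_K$ be the matrix whose columns, viewed as forms in $p$, are
$$-w,\quad -w+Kc_1,\quad\dots,\quad -w+Kc_{N-1}.\tag{6}$$

**Lemma 1:** *Suppose that $\Pi\ne\emptyset$ and $\min_\Pi w=0$. For large $K$, the game $V_K$ has $\Delta_1=w$ on $\Pi$. Moreover, for each $p\in S$ there is $\bar p\in\Pi$ with*
$$w(\bar p)\le\Delta_1(p),\qquad\|p-\bar p\|_1\le2C_0\Delta_1(p)/K,$$
*where $C_0$ depends only on the forms $c_j$.*

**Proof:** Let $\nu(p)=\max\{0,-c_1(p),\dots,-c_{N-1}(p)\}$. The strategy $p$ guarantees the pay-off $-w(p)-K\nu(p)$. By the error bound of Hoffman (1952), there is $\bar p\in\Pi$ with $\|p-\bar p\|_1\le C_0\nu(p)$. For large $K$,
$$w(p)+K\nu(p)\ge w(\bar p)+K\nu(p)/2\ge0.$$
Hence the value is zero and $\Delta_1=w+K\nu$. Both inequalities follow. □

The next lemma removes the effect of the opponent's regularization.

**Lemma 2:** *Let $R$ be bounded, with oscillation at most $1$ on $S$. For every game, every $w_0>0$ and every integer $J\ge2$, there is $\delta\in(w_0,J^Jw_0]$ such that $\Delta_1(p(\delta))\le2J^Jw_0$ and*
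$$R(p(\delta))\le R(p')+4/J\quad\text{whenever }\Delta_1(p')\le w_0.$$

**Proof:** For $(p,q)=x(\delta)$ and any $p',q'$, the saddle inequalities give
$$\delta[R(p)+R(q)-R(p')-R(q')]\le p^TVq'-p'^TVq\le\Delta_1(p')+\Delta_2(q').\tag{7}$$
Taking best responses in the first inequality yields $\Delta_1(p)+\Delta_2(q)\le2\delta$.

The differences $R(q(\delta/J))-R(q(\delta))$ for $\delta=Jw_0,J^2w_0,\dots,J^Jw_0$ have sum at most $1$. One of them is therefore at most $1/J$. For that $\delta$, take $q'=q(\delta/J)$ in (7). Then $R(p)-R(p')\le1/J+w_0/\delta+2/J\le4/J$. □

### 3.3. Two systems of inequalities

The first system is a homogeneous variant of the one introduced by Allamigeon et al. (2018). As its input $w$ decreases, its two outputs decrease in turn, exponentially many times.

Let $M=2^d$ with $d\ge1$, let $T>1$, and put $a_k=M2^{-k-1}$. All variables are non-negative. Set $u_0=w$ and $v_0=T^{-M}z$, and require, for $k=1,\dots,d$,
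$$u_k\le T^{a_k}u_{k-1},\qquad u_k\le T^{a_k}v_{k-1},\qquad v_k\le T^{-a_k}(u_{k-1}+v_{k-1}).\tag{8}$$
For $s\in[0,2M]$, define exponents by $A_0=s$, $B_0=M$ and
$$A_k=\max(A_{k-1},B_{k-1})-a_k,\qquad B_k=\min(A_{k-1},B_{k-1})+a_k.$$

**Lemma 3:** *(i) The functions $A_k(s)$ and $B_k(s)$ are non-negative, non-decreasing and 1-Lipschitz. For $j=0,\dots,M$,*
$$A_d(2j)=j+\frac{M+(-1)^j}2,\qquad B_d(2j)=j+\frac{M-(-1)^j}2.$$

*(ii) The values $w=T^{-s}$, $z=1$, $u_k=T^{-A_k}$ and $v_k=T^{-B_k}$ solve (8).*

*(iii) If a solution has $z\le1$ and $w\le\theta T^{-s}$ with $\theta\ge1$, then $u_k\le2^k\theta T^{-A_k}$ and $v_k\le2^k\theta T^{-B_k}$.*

**Proof:** Parts (ii) and (iii) follow by induction, because a sum of two non-negative terms lies between their maximum and twice their maximum. Monotonicity and the Lipschitz property also pass from $k-1$ to $k$.

We have $A_k+B_k=s+M$. The difference $D_k=A_k-B_k$ satisfies $D_0=s-M$ and $D_k=|D_{k-1}|-M2^{-k}$. Hence $|D_k|\le M2^{-k}$, which gives non-negativity.

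For $s=2j$, the numbers $D_0,\dots,D_{d-1}$ are even integers, so absolute values preserve their residues modulo 4. Thus
$$D_{d-1}\equiv2j-(M+M/2+\dots+2)\equiv2j+2\pmod4.$$
Since $|D_{d-1}|\le2$, we obtain $D_d=(-1)^j$. □

The outputs of (8) are too small to influence a bounded regularizer. The second system brings them to order one by extracting a high root. It uses the folding idea of Ben-Tal and Nemirovski (2001), with hyperbolic rotations in place of circular ones, so that the relative error is small over a very wide range.

**Lemma 4:** *Let $L=2^m\ge2$. There is a system of $O(m^2)$ linear inequalities in $O(m^2)$ non-negative variables, including an input $u$ and an output $t$, with these properties.*

*(i) Every solution has $t\le u^{1/L}$, and all variables are bounded when $u$ is bounded.*

*(ii) Setting every variable except $u$ to zero gives a solution.*

*(iii) For $u\in[e^{-L},1]$, some solution has $t\ge e^{-2/L}u^{1/L}$.*

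**Proof:** We first construct a square root. Put $(\alpha_0,\beta_0)=(u,1)$ and $\lambda_i=L2^{-i}$. For $i=1,\dots,2m$, require
$$e^{-\lambda_i}\beta_i\le\min(\alpha_{i-1},\beta_{i-1}),\qquad e^{\lambda_i}\alpha_i+e^{-\lambda_i}\beta_i\le\alpha_{i-1}+\beta_{i-1}.$$
Finally, require $u'\le\min(\alpha_{2m},\beta_{2m})$. With $\mu=e^{-\lambda_i}\beta_i$, we have
$$\alpha_i\beta_i\le\mu(\alpha_{i-1}+\beta_{i-1}-\mu)\le\alpha_{i-1}\beta_{i-1}.$$
Hence $u'\le\sqrt u$.

For $u\in[e^{-L},1]$, choose
$$\alpha_i=e^{-\lambda_i}\max(\alpha_{i-1},\beta_{i-1}),\qquad\beta_i=e^{\lambda_i}\min(\alpha_{i-1},\beta_{i-1}).$$
This choice preserves the product. The numbers $\sigma_i=\frac12\log(\alpha_i/\beta_i)$ satisfy $\sigma_i=|\sigma_{i-1}|-\lambda_i$, so $|\sigma_i|\le\lambda_i$ by induction. Since $\lambda_{2m}=1/L$, we can take $u'\ge e^{-1/L}\sqrt u$. This value again lies in $[e^{-L},1]$.

Connect $m$ copies in series. The total loss in the logarithm is at most $(1+\frac12+\cdots)/L=2/L$. Boundedness and (ii) are immediate from the inequalities. □

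### 3.4. Bounded regularizers

**Theorem 2:** *There is $c>0$ with the following properties.*

*(i) For the quadratic regularizer and the entropy, for all large $N$ and all $\varepsilon\in[e^{-c\sqrt N},1/16]$, some game has a path with $\operatorname{Rev}_\varepsilon\ge c\chi_N/\varepsilon^2$.*

*(ii) For every bounded regularizer and all $N\ge N_0(r)$, some game has a path with $\operatorname{Len}\ge e^{c\sqrt N}$.*

The nearly optimal strategies will form a wide wedge whose two sides advance in turn, and the regularizer will hold the path near its apex. Such zigzags also underlie the convex examples cited in §1. The two systems above produce $M$ zigzags from about $\log^2M$ inequalities.

**Proof:** *Step 1: a sufficient condition.* Normalize $R$ so that $r(0)=0$ and its oscillation is at most $1$. Fix a positive integer $\ell\le N/4$ and $\varepsilon\le1/16$. For $(X,Y)\in[-1,1]\times[0,1]$, put
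$$y=\tfrac12+\tfrac Y4,\qquad m_\pm=\tfrac{1-y}2\pm\varepsilon X\in[\tfrac1{16},\tfrac5{16}],$$
$$\rho(X,Y)=r(y)+\ell\,r(m_+/\ell)+\ell\,r(m_-/\ell).$$
Suppose that, for some $g\in(0,1]$ and $M=2^d\ge2$,
$$\partial_Y\rho\ge g,\qquad|\partial_X\rho|\le\frac g{8M},\qquad\log\frac Mg\le c_0\sqrt N,\tag{9}$$
where $c_0$ is a small absolute constant. We construct a game with $M$ revisions of size greater than $\varepsilon$.

*Step 2: the game.* Let $J$ be the least power of two with $J\ge300M/g$. Put $T=\exp(J^3)$ and $L=2MJ^3$. Take system (8) with $z=1$ and $w\le1$. Feed $u_d$ and $v_d$ into two copies of the system of lemma 4, with outputs $t_1$ and $t_2$. Add the constraints
$$|X|\le1,\quad0\le Y\le1,\quad Y\ge1-t_1+\frac X{4M},\quad Y\ge1-t_2-\frac X{4M}.\tag{10}$$
There are $O(\log^2J)$ variables and inequalities, and the solutions form a bounded set. One solution has $X=0$, $Y=1$ and all other variables zero, so the minimum of $w$ is zero.

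We encode the variables in $p\in S$, using a small number $\zeta>0$.

- One action has probability $y$, which determines $Y$.
- Two groups of $\ell$ actions have total probabilities whose difference is $2\varepsilon X$.
- Each other variable, including $w$, is the probability of a separate action divided by $\zeta$.
- The unused actions are required to have total probability at most $\zeta$.

For large $N$ and small $c_0$, there are enough actions and at most $N-1$ inequalities. Repeating an inequality if necessary, we obtain a polytope $\Pi$ and a game $V_K$ as in (6).

On $\Pi$, the actions of the last two kinds have total probability $O(\zeta)$. By Jensen's inequality and the continuity of $r$, we can fix $\zeta$ so small that
$$R(p)\ge\rho(X,Y)-\frac1{3J}\qquad(p\in\Pi).$$
We can also ensure that every solution of the system is encoded by some $p\in\Pi$ with $R(p)\le\rho(X,Y)+1/(3J)$, by spreading each group's probability evenly.

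Now take $K$ large. By lemma 1, every $p$ with $\Delta_1(p)\le2J^J$ then satisfies
$$|R(p)-R(\bar p)|\le\frac1{3J},\qquad\|p-\bar p\|_1\le\frac\varepsilon{100}.\tag{11}$$

*Step 3: the position of the path.* Fix $j\in\{0,\dots,M\}$ and put
$$h_1=e^{-A_d(2j)/(2M)},\quad h_2=e^{-B_d(2j)/(2M)},$$
$$X_j=2M(h_1-h_2),\qquad Y_j=1-\frac{h_1+h_2}2.$$
By lemma 3(i), $h_1,h_2\in[1/e,1]$ and
$$X_j=(-1)^{j+1}\,4M\sinh\Bigl(\frac1{4M}\Bigr)\,e^{-(2j+M)/(4M)}.$$
The numbers $X_j$ thus alternate in sign, and $0.47<|X_j|<1$.

By lemmas 3(ii) and 4(iii), the input $w=T^{-2j}$ permits $t_i\ge h_i-1/J$ for $i=1,2$. It therefore permits $(X,Y)=(X_j,Y_j+1/J)$.

Apply lemma 2 with $w_0=T^{-2j}$, and call the resulting weight $\delta^{(j)}$. These weights decrease with $j$, because $J^J\le T^2$. Let $\bar p\in\Pi$ be the point attached to $p(\delta^{(j)})$ by lemma 1, and let $(X,Y)$ be its coordinates. Lemma 2 and the three errors of size $1/(3J)$ give
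$$\rho(X,Y)\le\rho(X_j,Y_j+1/J)+5/J.\tag{12}$$

Moreover, $w(\bar p)\le2J^JT^{-2j}$. Lemmas 3(iii) and 4(i) give
$$t_i\le(2MJ^J)^{1/L}h_i\le h_i+1/J.$$
Substitution in (10) yields
$$Y\ge Y_j+\frac{|X-X_j|}{4M}-\frac1J.$$
Suppose that $|X-X_j|\ge1/5$. Then $Y\ge Y_j+1/J$, and (9) implies
$$\rho(X,Y)-\rho(X_j,Y_j+1/J)\ge\frac{g|X-X_j|}{8M}-\frac2J\ge\frac{7.5-2}J.$$
This contradicts (12). Hence $|X-X_j|<1/5$.

For consecutive $j$, the values of $X$ differ by more than $0.54$, so the points $\bar p$ are more than $1.08\varepsilon$ apart. By (11), consecutive points $p(\delta^{(j)})$ are more than $\varepsilon$ apart.

*Step 4: verification of (9).* For the quadratic regularizer, take $\ell=\lfloor N/4\rfloor$. Then
$$\partial_Y\rho=\frac14\Bigl(y-\frac{1-y}{2\ell}\Bigr)\ge\frac1{16},\qquad|\partial_X\rho|\le\frac{2\varepsilon^2}\ell.$$
Take $g=1/16$, and let $M$ be the largest power of two not exceeding $\ell/(256\varepsilon^2)$.

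For the entropy divided by $\log N$, the same $\ell$ gives
$$\partial_Y\rho=\frac{\log(y\ell/\sqrt{m_+m_-})}{4\log N}\ge\frac18,\qquad|\partial_X\rho|=\frac{\varepsilon|\log(m_+/m_-)|}{\log N}\le\frac{32\varepsilon^2}{\log N}.$$
Take $g=1/8$, and let $M$ be the largest power of two not exceeding $(\log N)/(2048\varepsilon^2)$. In both cases, the last condition of (9) holds for $\varepsilon\ge e^{-c\sqrt N}$ when $c$ is small and $N$ is large. This proves (i).

For a general bounded regularizer, divide $r$ by $2N\max|r|$ and take $\ell=1$. Since $r'(1/2)>r'(5/16)$, we have $\partial_Y\rho\ge c_r/N$. Also $|\partial_X\rho|\le C_r\varepsilon^2/N$. Take $\varepsilon=e^{-2c\sqrt N}$. Then (9) holds with $M$ of order $\varepsilon^{-2}$, with a constant depending on $r$. The length is at least $M\varepsilon$, which proves (ii). □

**Corollary 1:** *Consider the quadratic regularizer, and let $\alpha>1/2$. Suppose that every $N\times N$ game has a monotone $\varphi$ with values in $[0,1]$ such that*
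$$\|p(\delta)-p(\delta')\|_1\le C_N|\varphi(\delta)-\varphi(\delta')|^\alpha.$$
*Then $C_N\ge e^{(2\alpha-1)c\sqrt N}$ for large $N$.*

**Proof:** For $\varepsilon=e^{-c\sqrt N}$, theorem 2(i) gives at least $\varepsilon^{-2}$ revisions. During one of them, $\varphi$ changes by at most $\varepsilon^2$. □

A linear displacement bound with a constant polynomial in $N$ is thus impossible, even if the parametrization is adapted to the game. The exponent $1/2$ supplied by (2) is the largest that permits such a constant.

### 3.5. The logarithmic barrier

The barrier responds to very small probabilities, so no root extraction is needed. The additional idea here is to let the whole homogeneous system (8) compete for probability with a group of free actions.

**Theorem 3:** *For the barrier and all large $N$, some game has a path with $\operatorname{Rev}_{1/2}\ge2^{\lfloor N/20\rfloor}-1$.*

**Proof:** Put $d=\lfloor N/20\rfloor$ and $M=2^d$. Let the variables $w,z,u_1,v_1,\dots,u_d,v_d$ of (8) be the probabilities of $2d+2$ actions. Call the other actions *free*. For $c_1,\dots,c_{N-1}$, take the $3d$ slacks of (8) and $N-1-3d$ copies of $u_d$. Consider the game (6).

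*Step 1: reduction to a central path.* Lagrange duality gives, for any vector $b$,
$$\min_{q\in S}\Bigl\{b^Tq-\delta\sum_j\log q(j)\Bigr\}=\max_\mu\Bigl\{\mu+\delta\sum_j\log(b_j-\mu)\Bigr\}+\text{constant}.$$
Substitute $b=V_K^Tp$ and $\mu=-w-t$. Then $p(\delta)$, together with some $t>0$, maximizes
$$-\frac{w+t}\delta+\log t+\sum_i\log p(i)+\sum_j\log\Bigl(c_j(p)+\frac tK\Bigr).$$
Here the logarithm of a non-positive number is $-\infty$. These functions decrease with $K$ and have compact upper level sets. Hence every limit point of their maximizers maximizes their pointwise limit. As $K\to\infty$, the point $p(\delta)$ therefore tends to the unique maximizer on $S$ of
$$-\frac w\delta+\sum_i\log p(i)+\sum_j\log c_j(p).\tag{13}$$
It suffices to find $M-1$ revisions of size greater than $1/2$ for this maximizer.

Put $\delta=T^{-s}$. Let $\Phi(s)$ be the maximum of (13), and let $\omega(s)$ be the value of $w/\delta$ at the maximizer. The envelope theorem gives $\Phi'(s)=-\omega(s)\log T$.

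Expression (13) contains the logarithms of $2N-1$ linear forms. Taking the scalar product of its gradient with $p$ shows that the multiplier of the constraint $\sum_ip(i)=1$ is $2N-1-\omega$. Each free action has the reciprocal of this number as its probability. The free actions therefore have total probability
$$\frac{N-2d-2}{2N-1-\omega(s)}.\tag{14}$$

*Step 2: the oscillation of $\omega$.* Assign an exponent $E(s)$ to each of the $2N-1$ forms. It is $s$ for $w$, zero for $z$ and the free actions, $A_k$ for $u_k$, and $B_k$ for $v_k$. For the three slacks at level $k$, it is $A_{k-1}-a_k$, $B_{k-1}-a_k$ and $B_k$ respectively.

A slack is at most the right-hand side of its inequality. By lemma 3(iii), each form is therefore at most $M\max(1,w/\delta)T^{-E(s)}$ on $\Pi$.

Conversely, give weight $1$ to $z$ and each free action, weight $T^{-s}$ to $w$, and weights $2^{-k}T^{-A_k}$ and $2^{-k}T^{-B_k}$ to $u_k$ and $v_k$. Each slack is then at least half of its right-hand side, and the weights sum to a number in $[1,N]$. After normalization, $w\le\delta$ and each form is at least $T^{-E(s)}/(MN)$.

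The function $-\omega+(2N-1)\log\max(1,\omega)$ is bounded above for $\omega\ge0$. The two estimates thus give
$$\Phi(s)=-\log T\sum E(s)+O(1),$$
where the error is bounded independently of $T$ and of $s\in[0,2M]$. As $T\to\infty$, the mean of $\omega$ over $(2j,2j+2)$ consequently tends to
$$\frac12\sum\,[E(2j+2)-E(2j)].$$

The $N-3d$ occurrences of $u_d$ each contribute $0$ for even $j$ and $1$ for odd $j$, by lemma 3(i). The free actions and $z$ contribute nothing. Each of the other $5d$ forms contributes a number in $[0,1]$. For large $T$, we can therefore choose $s_j\in(2j,2j+2)$, for $j=0,\dots,M-1$, with
$$\omega(s_j)\le5d+1\quad(j\text{ even}),\qquad\omega(s_j)\ge N-3d-1\quad(j\text{ odd}).$$

For large $N$, the probability (14) is alternately below $0.52$ and above $0.78$. Consecutive strategies are more than $0.52$ apart in $\ell_1$. □

The maximizers of (13) form the central path of a linear programme on the simplex with $2N-1$ inequalities. That central path also has exponential length.

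## 4. Adaptive algorithms

### 4.1. Regularized reinforcement

Write $x_n=(p_n,q_n)$, and let $\pi_n$ be the Euclidean projection onto the pairs of strategies whose coordinates are all at least $\tau_n$. Starting from the uniform strategies, consider
$$x_{n+1}=\pi_{n+1}\{x_n+\gamma_n[G(x_n)-\delta_nx_n+\eta_n]\}.\tag{15}$$
We assume that $E\{\eta_n\mid\mathcal F_{n-1}\}=0$ and $E\|\eta_n\|_2^2=O(\tau_n^{-2})$, uniformly over games.

The normalized Bush–Mosteller increment of Poznyak and Najim (2001) has size $O(\gamma_n/\tau_n)$. Its mean is the tangential part of $\gamma_n[G(x_n)-\delta_nx_n]$. Followed by the projection, it is an instance of (15). The projection has no effect when the step stays in the prescribed set.

We take $\gamma_n$, $\delta_n$ and $\tau_n<1/N$ to be constant multiples of negative powers of $n$, with
$$\tau_n=O(\delta_n),\qquad n\gamma_n\delta_n\to\infty,\qquad\frac{\gamma_n}{\tau_n^2\delta_n}\to0.\tag{16}$$
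In terms of the decay exponents, this includes the region $\gamma+\delta<1$, $0<\delta\le\tau<\gamma-\frac12$ required for convergence with probability one in their corollary 1. It does not include the boundary $\gamma+\delta=1$.

### 4.2. A procedure with a short path

We use a result of Bubeck et al. (2020): nested convex sets in $(\mathbb R^N,\ell_1)$ can be chased online with a competitive ratio of at most $\sqrt N$ times a polylogarithmic factor. In particular, there is a rule which receives non-empty compact convex sets $S\supset K_1\supset K_2\supset\cdots$ one at a time, selects a point in each, and has total movement at most
$$\Lambda_N=C\sqrt N(\log 2N)^C.$$

**Remark:** A polynomial bound already follows from the Steiner point $E\{Zh_K(Z)\}\in K$, also used by those authors. Here $Z$ is a standard Gaussian vector and $h_K$ is the support function. Telescoping bounds its movement by $E\{\|Z\|_1(\max_iZ_i-\min_iZ_i)\}=O(N\sqrt{\log 2N})$.

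The players agree on a schedule of epochs $m=1,2,\dots$. They enter each epoch with base strategies $\hat p$ and $\hat q$, initially uniform. Put $b=2^{-m}(N+1)^{-2}$.

The epoch has one block for each $(i,j)\in\{0,\dots,N\}^2$. In this block the first player uses $\hat p$ if $i=0$, and $(1-b)\hat p+be_i$ otherwise. The second player acts similarly according to $j$. From the block averages $\bar\xi_{ij}$ of the pay-off, both compute
$$\hat v_{ij}=b^{-2}\bigl[\bar\xi_{ij}-(1-b)(\bar\xi_{i0}+\bar\xi_{0j})+(1-b)^2\bar\xi_{00}\bigr],$$
rounded to a multiple of $2^{-m-1}$.

By bilinearity, the unrounded estimate has conditional mean $v_{ij}$. Call the epoch *accurate* if all errors are at most $2^{-m}$. By Azuma's inequality, the block length can be chosen, depending only on $N$ and $m$, so that the epoch is accurate with probability at least $1-2^{-m}$.

The first player then forms
$$Q_m=\{p\in S:\min_j(\hat V^Tp)_j\ge\operatorname{val}(\hat V)-2^{1-m}\}.$$
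The running intersection of these sets is passed to the chasing rule, which returns the next base strategy. If the intersection becomes empty, both it and the rule are restarted from $Q_m$. The second player proceeds symmetrically. Neither player observes the other's actions.

## 5. Convergence analysis

**Theorem 4 (motion of regularized learners):** *(i) Suppose that a procedure tracks $R$. Let $V$ be a game constructed for $R$ in theorem 2 or 3, and let $\beta>0$. For all small $\kappa>0$, in the game $\kappa V$, the sequence $(p_n)$ satisfies the lower bound of that theorem with probability at least $1-\beta$. The sequence of means $(Ep_n)$ satisfies it too.*

*(ii) Under (16), procedure (15) tracks the quadratic regularizer.*

**Proof:** (i) Each construction provides finitely many decreasing weights $\delta^{(j)}$ at which consecutive strategies are strictly farther apart than the required revision size. The path of $\kappa V$ at weight $\delta$ is the path of $V$ at weight $\delta/\kappa$.

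Since $\delta_{n+1}/\delta_n\to1$, there are deterministic stages $n_j(\kappa)\to\infty$ with $\delta_{n_j}/\kappa\to\delta^{(j)}$ as $\kappa\to0$. By (1) and continuity, $p_{n_j}$ converges in mean to the point of the path of $V$ at $\delta^{(j)}$. Both assertions follow.

(ii) In this proof, $C$ may depend on $N$ and the parameters, but not on the game. Suppose that $\max|v_{ij}|\le\kappa\le1$, and put
$$y_n=\tau_n\mathbf 1+(1-N\tau_n)x(\delta_n),\qquad W_n=E\|x_n-y_n\|_2^2.$$
We have $x_n-y_n=(1-N\tau_n)(x'-x(\delta_n))$ for some $x'\in S\times S$. Also $\|y_n-x(\delta_n)\|_2\le C\tau_n$. Condition (4) and skew-symmetry therefore give
$$\langle G(x_n)-\delta_nx_n,\,x_n-y_n\rangle\le-\delta_n\|x_n-y_n\|_2^2+C\tau_n(\kappa+\delta_n).$$

The projection $\pi_{n+1}$ is non-expansive and fixes $y_n$. By (3), $\|y_{n+1}-y_n\|_2\le C/n$. Hence
$$W_{n+1}\le(1-2\gamma_n\delta_n)W_n+C\Bigl[\gamma_n\tau_n(\kappa+\delta_n)+\frac{\gamma_n^2}{\tau_n^2}+\frac1n\Bigr].$$
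By (16), the last term is at most $C\gamma_n\delta_n(\kappa+o(1))$, uniformly over these games, and $\sum\gamma_n\delta_n=\infty$. Thus $\limsup_n\sup_VW_n\le C\kappa$, which implies (1). □

The assertion about $Ep_n$ shows that the motion survives averaging over the noise. The last theorem determines how much motion is unavoidable. Its lower bound adapts the Hadamard construction used for convex body chasing (Bubeck et al. 2020).

**Theorem 5 (least possible length):** *Let $N\ge2$.*

*(i) Every consistent procedure, even one that observes both actions, has $E\operatorname{Len}(p_n)\ge\sqrt N/2$ in some game.*

*(ii) In every game, the procedure of §4.2 converges with probability one to a saddle point. Each player's expected length is at most $3\Lambda_N+10$.*

**Proof:** (i) Choose a power of two $k$ with $N/4<k\le N/2$. Let $H_1,\dots,H_k\in\mathbb R^N$ be the columns of a $k\times k$ Hadamard matrix, each followed by its negative and then by zeros.

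For any signs $\sigma_l$ and any probability vector $a$, orthogonality shows that the largest coordinate of $\sum_la_l\sigma_lH_l$ is at least $\|a\|_2\ge k^{-1/2}$. By the minimax theorem, some $p\in S$ has $\sigma_l\langle H_l,p\rangle\ge k^{-1/2}$ for all $l$.

We use pay-offs $\pm1$, starting with the zero matrix and the stage $n_0=1$. At step $l=1,\dots,k$, replace column $l$ by
$$t_l(\sigma_lH_l-k^{-1/2}\mathbf 1),\qquad0<t_l\le1/2.$$
A zero column always remains, so every such game has value zero.

Fix $\beta>0$. Choose $\sigma_l$ so that $E\,\sigma_l\langle H_l,p_{n_{l-1}}\rangle\le0$ in the preceding game. The law of finitely many stages is continuous in the matrix, in total variation. We can thus choose $t_l$ so small that this expectation, and the expected length up to stage $n_{l-1}$, each change by at most $\beta$.

In the new game,
$$\Delta_1(p)\ge t_l\bigl(k^{-1/2}-\sigma_l\langle H_l,p\rangle\bigr).$$
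Consistency provides $n_l>n_{l-1}$ with $E\,\sigma_l\langle H_l,p_{n_l}\rangle\ge k^{-1/2}-\beta$. Since $\|H_l\|_\infty=1$, each step increases the expected length by at least $k^{-1/2}-3\beta$. The total is at least $\sqrt k-3k\beta$, which exceeds $\sqrt N/2$ for small $\beta$.

(ii) After an accurate epoch, $Q_m$ contains every optimal strategy, and $\Delta_1\le2^{2-m}$ on $Q_m$. An empty intersection must therefore involve an inaccurate epoch. Each epoch is involved in at most two such intersections, and the expected number of inaccurate epochs is at most one. The expected number of runs of the chasing rule is thus at most three.

Each run costs at most $\Lambda_N+2$. The perturbations within epoch $m$ add at most $4b(N+1)^2=4\cdot2^{-m}$. This proves the length bound, and a sequence of finite length converges.

With probability one, all but finitely many epochs are accurate. The limit is therefore an optimal strategy. The same argument applies to the second player. □

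## 6. Conclusion

The displacement estimate used by Poznyak and Najim has a uniform counterpart with Hölder exponent $1/2$, and no larger exponent permits a constant polynomial in the number of actions. In the worst case, the quadratic and entropic paths have length at least $e^{c\sqrt N}$, and the barrier path has length $e^{\Theta(N)}$. Learning the game requires only about $\sqrt N$.

The revisions in our examples occur extremely late. For the quadratic path this is unavoidable, since (3) limits its speed to $\sqrt{2N}$ per unit of $\log\delta$. The procedure with a short path stores a matrix, so it is not a Bush–Mosteller scheme, and we have not optimized its rate. The exact worst-case length of the quadratic path, between $e^{c\sqrt N}$ and $e^{CN}$, remains open.
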